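# Local estimates and the Strong Maximum Principle for convex functionals of the gradient without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study continuous minimizers of $\int L(\nabla u)\,dx$ in dimension $n\ge2$, where $L\ge0$ is convex, lower semicontinuous, finite near the origin and $L(0)=0$. No symmetry or smoothness is assumed. Let $\omega(\xi)$ be the least cosine of the angle between $\xi$ and a subgradient of $L$ at $\xi$. For $L$ vanishing only at the origin, we prove that the Strong Maximum Principle holds if the infima of $\omega$ over a lacunary sequence of level sets are not square summable. It fails if the suprema of $\omega$ over the dyadic spheres in some open cone are square summable. Consequently, Cellina's two conditions characterize the principle whenever the sublevel sets have bounded eccentricity along one sequence of levels tending to zero. We also characterize it for all semialgebraic $L$, and show that a square-Dini condition is the exact threshold for lower bounds on $\omega$ in the class of Lagrangians with $(p,q)$-growth.

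**Key words:** *Strong Maximum Principle, local estimates, convex variational problems, asymmetric Lagrangians*

**Mathematical Subject Classification:** 35B50, 49J10, 49N60

## 1 Introduction

A nonconstant harmonic function on a connected open set has no interior extremum. For degenerate equations this property may be lost, and its validity is often decided by the divergence of an integral (see [9, 11, 12]). Cellina [3] raised the corresponding question for the problem

$$\mathrm{Min}\Big\{\int_\Omega L(\nabla u(x))\,dx:\ u\in u_0+W^{1,1}_0(\Omega)\Big\},\tag{1.1}$$

where $L\ge0$ is convex and $L(0)=0$. By a *minimizer* we always mean a solution of (1.1) that is continuous in $\Omega$ and gives a finite value to the integral. We say that $L$ satisfies the *Strong Maximum Principle* (SMP) if, for every open bounded connected $\Omega\subset\mathbb R^n$, no nonconstant minimizer attains its minimum or maximum in $\Omega$.

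For $L(\xi)=f(\|\xi\|)$ and $n\ge2$, Cellina proved that SMP is equivalent to the pair of conditions

$$(\mathbf H_1)\quad L(\xi)>0\ \text{ for }\xi\ne0,\qquad\qquad(\mathbf H_2)\quad\partial L(0)=\{0\}.$$

Goncharov and Santos [6, Section 4] obtained the same equivalence for $L=f\circ\rho_F$, where $\rho_F$ is the Minkowski functional of a convex body with $0\in\operatorname{int}F$ (see [4, 7] for related results). In these works all sublevel sets of $L$ are homothetic, which provides explicit solutions for comparison. Under doubling conditions of isotropic Orlicz type, SMP also follows from the Harnack inequality of Lieberman [10].

The closest earlier work in which the shape of the sublevel sets degenerates is that of Bertone, Cellina and Marchini [1], on the equation $\sum_i g_i(u_{x_i}^2)u_{x_ix_i}=0$. Under some structural assumptions they prove SMP if $\int_0g_n(s^2/n)\,ds/s=\infty$, where $g_n$ is the smallest coefficient. They give a finer condition when only one coefficient degenerates. Their Lagrangians are smooth, even and sums of functions of one variable.

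Here we impose no such structure. We measure the degeneration of $L$ by

$$\omega(\xi):=\min_{\sigma\in\partial L(\xi)}\frac{\langle\sigma,\xi\rangle}{\|\sigma\|\,\|\xi\|}.\tag{1.2}$$

This quantity is bounded away from zero when $L=f\circ\rho_F$. For $\xi_1^2+g\xi_2^2$ its minimum is $2\sqrt g/(1+g)$, so the integral in [1] is a forerunner of our conditions on $\omega^2$.

In Section 3 we prove a lower and an upper local estimate, using only convexity. In Section 4 we deduce the main result, Theorem 3: under $(\mathbf H_1)$, SMP holds if the infima of $\omega$ on a lacunary sequence of level sets are not square summable. This condition can be checked separately near each direction, and no growth condition is required.

Section 5 contains necessary conditions. Together with Theorem 3 they show that the equivalence in [6] survives if homothety is replaced by bounded eccentricity of the sublevel sets along a single sequence of levels. They also characterize SMP for semialgebraic Lagrangians.

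Finally, in Section 6 we show that the square cannot be improved. For Lagrangians with $(p,q)$-growth, a bound $\omega(\xi)\ge\alpha(\|\xi\|)$ with $\alpha$ nondecreasing guarantees SMP if and only if $\int_0\alpha(s)^2\,ds/s=\infty$. The examples that show this are strongly asymmetric.

Our sufficient and necessary conditions do not decide every individual Lagrangian. In particular, we do not claim to recover the finer result [1, Theorem 3].

## 2 Preliminaries

Throughout, $n\ge2$ and $L:\mathbb R^n\to[0,+\infty]$ is convex, lower semicontinuous and finite near the origin, with $L(0)=0$. We fix $r_0,M>0$ such that $L$ is finite and $M$-Lipschitz on $\overline B(0,2r_0)$. For $t>0$ let $K_t:=\{L\le t\}$, and let $\rho_t$ be the Minkowski functional of $K_t$. By convexity,

$$\rho_t(\eta)\le1+L(\eta)/t.\tag{2.1}$$

As in [6], $K^0$ is the polar of $K$ and $\|K\|:=\sup_{\xi\in K}\|\xi\|$. The *eccentricity* $\|K\|\,\|K^0\|$ is the ratio of the outer and inner radii of $K$ about the origin. An *open cone* is a nonempty open subset of $\mathbb R^n\setminus\{0\}$ invariant under positive dilations.

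If $\zeta\in W^{1,1}(\mathbb R^n)$ vanishes outside a set of diameter $d$, integration along the lines parallel to a vector $\sigma$ gives

$$\|\sigma\|\int\zeta\,dx\le d\int\langle\sigma,\nabla\zeta\rangle^+dx.\tag{2.2}$$

Let $U$ be open, and let $u\in C(U)\cap W^{1,1}_{\rm loc}(U)$ with $L(\nabla u)\in L^1_{\rm loc}(U)$. We call $u$ a *superminimizer* if

$$\int_{\{u<w\}}L(\nabla u)\,dx\le\int_{\{u<w\}}L(\nabla w)\,dx\tag{2.3}$$

for every $w\in C(U)\cap W^{1,1}_{\rm loc}(U)$ with $\{u<w\}\Subset U$. *Subminimizers* are defined with $\{u>w\}$ in place of $\{u<w\}$. A minimizer has both properties. Both are preserved by restriction, translation, addition of constants and the scaling $u(\lambda x)/\lambda$ with $\lambda>0$.

The map $u(x)\mapsto-u(-x)$ preserves the values of the gradient. It therefore takes minimizers to minimizers and exchanges the two classes above. In particular, it is enough to prove SMP for minima.

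The next two lemmas are standard.

**Lemma 1** *The minimum of finitely many superminimizers is a superminimizer. The maximum of finitely many subminimizers is a subminimizer.*

**Proof.** It suffices to consider $u=\min\{u_1,u_2\}$. Let $\{u<w\}\Subset U$. Comparing $u_1$ with $\min\{u_2,w\}$ gives

$$\int_{\{u_1<u_2,\ u_1<w\}}L(\nabla u_1)\le\int_{\{u_1<w\le u_2\}}L(\nabla w)+\int_{\{u_1<u_2<w\}}L(\nabla u_2).$$

Add the integral of $L(\nabla u_2)$ over $\{u_2\le u_1,\ u_2<w\}$ to both sides, and apply (2.3) to $u_2$ and $w$. This gives (2.3) for $u$. ∎

**Lemma 2** *Let $\Omega$ be a ball and $\varphi\in C^\infty(\mathbb R^n)$ with $0\le\varphi\le1$. For all small $\tau>0$ there is a Lipschitz minimizer $u$ with $u=\tau\varphi$ on $\partial\Omega$, $0\le u\le\tau$ and $\|\nabla u\|\le r_0$.*

**Proof.** The function $\tilde L(\xi):=\inf_\eta\{L(\eta)+M\|\xi-\eta\|\}$ is convex and Lipschitz. It satisfies $0\le\tilde L\le L$, and $\tilde L=L$ on $\overline B(0,r_0)$.

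On a sphere, $\varphi$ satisfies the bounded slope condition with some constant $Q$. By the Hilbert–Haar theorem [5, Chapter 1], $\int_\Omega\tilde L(\nabla u)$ attains its minimum among Lipschitz functions equal to $\tau\varphi$ on $\partial\Omega$ at some $u$ with $\|\nabla u\|\le\tau Q$. (If $\tilde L$ is not strictly convex, add $\delta\|\xi\|^2$ and let $\delta\to0$.) By truncation we may assume $0\le u\le\tau$.

Since $\tilde L$ is Lipschitz, by density $u$ also minimizes this integral on $u+W^{1,1}_0(\Omega)$. If $\tau Q\le r_0$, then $\tilde L(\nabla u)=L(\nabla u)$, so $u$ solves (1.1). ∎

Assume now $(\mathbf H_1)$. Then (1.2) defines $\omega(\xi)\in\,]0,1]$ for $0<\|\xi\|\le r_0$. For $0<t<t_*:=\min_{\|\xi\|=r_0}L(\xi)$ we have $K_t\subset B(0,r_0)$ and $\partial K_t=\{L=t\}$. Given an open cone $\Gamma$, put

$$\omega_\Gamma(t):=\inf\{\omega(\xi):\ \xi\in\Gamma,\ L(\xi)=t\}.$$

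We call a sequence $(t_k)\subset\,]0,t_*[$ *lacunary on $\Gamma$* if, for all $k$,

$$\rho_{t_{k+1}}\ge2\rho_{t_k}\quad\text{and}\quad t_{k+1}\rho_{t_{k+1}}\le\tfrac12\,t_k\rho_{t_k}\quad\text{on }\Gamma.\tag{2.4}$$

This means that, along each ray of $\Gamma$, both $\|\xi\|$ and $L(\xi)/\|\xi\|$ are at least halved from one level to the next.

**Lemma 3** *Assume $(\mathbf H_1)$.*

**(i)** *For $0<t<t_*$ we have $\omega_\Gamma(t)\ge(\|K_t\|\,\|K_t^0\|)^{-1}$, and*
$$\|\nabla\log\rho_t(\eta)\|\le\frac1{\omega_\Gamma(t)\,\|\eta\|}\quad\text{for a.e. }\eta\in\Gamma.$$

**(ii)** *If $(\mathbf H_2)$ also holds, every sequence of positive levels tending to zero has a subsequence that is lacunary on $\mathbb R^n\setminus\{0\}$.*

**Proof.** (i) Let $\xi=\eta/\rho_t(\eta)$ and $\sigma\in\partial L(\xi)$. Then $\langle\sigma,\xi\rangle=\max_{K_t}\langle\sigma,\cdot\rangle\ge\|\sigma\|/\|K_t^0\|$, which gives the first bound. Moreover $\sigma/\langle\sigma,\xi\rangle\in\partial\rho_t(\eta)$, which gives the second.

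(ii) By $(\mathbf H_1)$, $a:=1/\rho_t(v)\to0$ as $t\to0$, uniformly in unit vectors $v$. By $(\mathbf H_2)$, $L$ is differentiable at the origin with zero gradient. Hence $t\rho_t(v)=L(av)/a\to0$ uniformly as well. The subsequence can now be chosen inductively. ∎

## 3 Local estimates

Given $x_0\in\mathbb R^n$ and $\xi\ne0$, we write $x-x_0=x'+x_n\,\xi/\|\xi\|$ with $x'\perp\xi$, and put

$$C(R,h):=\{x:\ \|x'\|<R,\ |x_n|<h\}.$$

We also fix $\varepsilon:=8^{-n-1}$.

Both proofs in this section begin by taking the minimum or maximum of finitely many translates of $u$. This is a finite version of the usual inf- and sup-convolution. It turns information at one point into information on a cylinder, where energies can be compared.

**Theorem 1** *Let $t,h>0$, $\alpha,\theta\in\,]0,1]$ and $\xi\in\mathbb R^n$ satisfy*

$$\rho_t(\xi)=1,\qquad\rho_t\le2\ \text{ on }\overline B(\xi,\alpha\|\xi\|),\qquad L(\theta\xi)\le\varepsilon\theta t.\tag{3.1}$$

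*Let $u\ge0$ be a superminimizer on $C\big(\frac{5h}{\varepsilon\alpha},3h\big)$ such that $u\ge h\|\xi\|$ wherever $x_n\ge\varepsilon h$. Then*

$$u(x_0)\ge\theta h\|\xi\|/16.$$

**Proof.** Replace $u$ and $L$ by

$$y\mapsto\frac1{h\|\xi\|}\,u\Big(x_0+\frac h\alpha y'+hy_n\frac\xi{\|\xi\|}\Big),\qquad\eta\mapsto\frac1tL\big(\alpha\|\xi\|\eta'+\eta_n\xi\big).$$

Then $x_0=0$, $u$ is a superminimizer on $C(5/\varepsilon,3)$, and $u\ge1$ where $x_n\ge\varepsilon$. Furthermore,

$$\rho_1(e_n)=1,\qquad\rho_1(e_n+\eta')\le2\ \text{ for }\|\eta'\|\le1,\qquad L(\theta e_n)\le\varepsilon\theta.\tag{3.2}$$

Suppose that $u(0)<\mu:=\theta/16$. Let $Z:=\{\|x'\|\le2/\varepsilon,\ -1\le x_n\le0\}$, and put $v(x):=\min_iu(x-z_i)$ for a finite set $\{z_i\}\subset Z$. By Lemma 1, $v\ge0$ is a superminimizer on $U:=C(3/\varepsilon,2)$. If the points $z_i$ are dense enough in $Z$, continuity of $u$ gives

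$$v<\mu\ \text{ on }Z,\qquad v\ge1\ \text{ where }x_n\ge\varepsilon.\tag{3.3}$$

We estimate the energy of this transition from above and from below. Let $A$ be the $(n-1)$-dimensional measure of the disc $\{\|x'\|<2/\varepsilon\}$.

*Step 1.* Set

$$\psi:=\tfrac12\big(1+x_n-\varepsilon\|x'\|\big),\qquad w:=(1-\theta)(v-\mu)^++\theta\min\{\psi,1\}.$$

Almost everywhere, $\nabla\psi=(1-\varepsilon)\frac{e_n}2+\varepsilon\frac{e_n+\eta'}2$ with $\|\eta'\|=1$. So (3.2) and convexity give

$$L(\nabla\psi)\le1,\qquad L(\theta\nabla\psi)\le L(\theta e_n/2)+\varepsilon\theta\le2\varepsilon\theta.$$

We have $w\le v$ wherever $v\ge1$ or $\psi\le0$. Therefore

$$E:=\{v<w\}\subset\{\|x'\|<2/\varepsilon,\ -1<x_n<\varepsilon\}\Subset U,$$

and $\psi<1$ on $E$.

Split $E$ into $E_0:=E\cap\{v\le\mu\}$ and $E_1:=E\cap\{v>\mu\}$. Then $|E_0|\le2A$, and $|E_1|\le\varepsilon A$ by (3.3). Almost everywhere, $\nabla w=\theta\nabla\psi$ on $E_0$ and $\nabla w=(1-\theta)\nabla v+\theta\nabla\psi$ on $E_1$. Thus (2.3) yields

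$$\int_{E_1}L(\nabla v)\le(1-\theta)\int_{E_1}L(\nabla v)+\theta|E_1|+2\varepsilon\theta|E_0|.$$

The integral is finite, so

$$\int_{E_1}L(\nabla v)\le5\varepsilon A.\tag{3.4}$$

*Step 2.* Take $\nu\in\partial\rho_1(e_n)$. Then $\nu_n=1$, $\|\nu'\|\le1$ by (3.2), and $\langle\nu,\eta\rangle\le1+L(\eta)$ by (2.1). Consider the oblique cylinder

$$P:=\{(y',0)+s\nu:\ \|y'\|<1/(4\varepsilon),\ 0<s<\varepsilon\}.$$

On $P$ we have $\|x'\|<1/(2\varepsilon)$, and hence $\psi>1/4$. At a point of $P$ where $\frac1{16}<v<\frac3{16}$,

$$w-v=\theta(\psi-v)-(1-\theta)\mu>0,$$

so this point belongs to $E_1$.

By (3.3), the function $\bar v:=\max\{\frac1{16},\min\{v,\frac3{16}\}\}$ increases by $1/8$ along each of the segments forming $P$. The base of $P$ has measure $8^{1-n}A$. Using Fubini's theorem and (3.4), we obtain

$$8^{-n}A=\int_P\langle\nu,\nabla\bar v\rangle\le\int_{E_1}\big(1+L(\nabla v)\big)\le6\varepsilon A.$$

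This contradicts the choice of $\varepsilon$. ∎

The second estimate shows that a small value of $\omega$ forces decay.

**Theorem 2** *Let $\xi\ne0$, $\sigma\in\partial L(\xi)\setminus\{0\}$ and $0<h\le R$. Let $u\le h\|\xi\|$ be a subminimizer on $C(4R,4h)$ such that $u\le0$ wherever $\|x'\|\ge R$ or $x_n\le-h$. Then*

$$u(x_0)\le2^{n+3}R\,\frac{\langle\sigma,\xi\rangle}{\|\sigma\|}.$$

**Proof.** Since $\langle\sigma,\xi\rangle\ge L(\xi)\ge0$, we may assume $u(x_0)>0$. Take $x_0=0$, and let $0<\mu<u(0)$ and $Z:=\{\|x'\|\le R,\ -h\le x_n\le0\}$. For a sufficiently dense finite set $\{z_i\}\subset Z$, the function $v(x):=\max_iu(x-z_i)$ is a subminimizer on $C(3R,3h)$ with $v>\mu$ on $Z$.

Put $\psi(x):=\langle\xi,x\rangle^+$. The hypotheses give

$$E:=\{v>\psi\}\subset\{\|x'\|<2R,\ -2h<x_n<h\}.$$

Thus $\operatorname{diam}E\le5R$, $|E|\le3\cdot2^{n-1}|Z|$, and $\int_EL(\nabla v)\le L(\xi)|E|$.

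Let $\zeta:=(v-\psi)^+$. Since $\langle\sigma,\nabla\psi\rangle\ge0$, the subgradient inequality gives

$$\langle\sigma,\nabla\zeta\rangle^+\le L(\nabla v)+\langle\sigma,\xi\rangle-L(\xi)\quad\text{a.e. on }E.$$

As $\zeta>\mu$ on $Z$, it follows from (2.2) that

$$\mu\|\sigma\|\,|Z|\le5R\,\langle\sigma,\xi\rangle\,|E|\le2^{n+3}R\,\langle\sigma,\xi\rangle\,|Z|.$$

It remains to let $\mu\to u(0)$. ∎

## 4 Strong Maximum Principle without symmetry

We apply Theorem 1 repeatedly inside a ball touching the zero set, as in Hopf's classical argument. A cylinder with the proportions required by that theorem fits against a unit sphere when its radius is of order $\alpha$ and its height is of order $\alpha^2$. This is the origin of the square in (4.1).

**Theorem 3 (Strong Maximum Principle)** *Assume $(\mathbf H_1)$. Suppose that each unit vector belongs to an open cone $\Gamma$ for which there is a sequence $(t_k)$, lacunary on $\Gamma$, with*

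$$\sum_k\omega_\Gamma(t_k)^2=+\infty.\tag{4.1}$$

*Then every nonnegative superminimizer on a connected open set is either positive everywhere or identically zero. In particular, $L$ satisfies SMP.*

**Proof.** Suppose that a superminimizer $u\ge0$ on a connected open set $\Omega$ has a zero and is not identically zero. Then some closed ball in $\Omega$ contains exactly one zero $y$ of $u$, and $y$ lies on its boundary. After translation and scaling, this ball is $\overline B(0,1)$.

Take $\Gamma$ and $(t_k)$ associated with $-y$, and write $\rho_k:=\rho_{t_k}$. Fix $0<r\le1/8$ such that $\overline B(y,2r)\subset\Omega\cap(-\Gamma)$, and set

$$\alpha_k:=r\,\omega_\Gamma(t_k),\qquad h_k:=\frac{\varepsilon^3\alpha_k^2}{50},\qquad J:=3n+3.$$

Thus $\sum h_k=\infty$ and $2^{-J}=\varepsilon$. By Lemma 3(i),

$$\rho_k(-x)\le2\rho_k(-z)\quad\text{if }x,z\in\overline B(y,2r)\text{ and }\|x-z\|\le\alpha_k.\tag{4.2}$$

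On $D:=\overline B(0,1)\cap\overline B(y,2r)$ define

$$m_k(x):=\frac{2h_k}{\rho_k(-x)}>0.$$

By (2.4), $m_k\to0$ uniformly on $D$. Discarding finitely many indices, we may therefore assume that

$$u\ge m_k\ \text{ on the compact set }D\setminus B(y,r),\ \text{ for all }k.\tag{4.3}$$

Let $\mathcal P(k,R)$ be the assertion that $u\ge m_k$ on $D\cap\overline B(0,R)$. By (4.3), $\mathcal P(k,1-r)$ holds for every $k$.

*Step 1.* We claim that $\mathcal P(k,R)$ implies $\mathcal P(l,R+\varepsilon h_k/2)$ whenever

$$l\ge k+J\quad\text{and}\quad h_l\le2^{\,l-k-J-6}h_k.\tag{4.4}$$

In view of (4.3), it is enough to consider $x_0\in D\cap B(y,r)$ with $\|x_0\|\le R+\varepsilon h_k/2$. We apply Theorem 1 with $t=t_k$, $\alpha=\alpha_k$, $h=h_k$ and

$$\xi:=\frac{-x_0}{\rho_k(-x_0)},\qquad\theta:=\frac{\rho_k(-x_0)}{\rho_{k+J}(-x_0)}.$$

The first two conditions in (3.1) follow from (4.2), homogeneity and $\|x_0\|\le1$. The third follows from (2.4), because $L(\theta\xi)=t_{k+J}\le2^{-J}\theta t_k$.

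The cylinder in Theorem 1 has radius $\varepsilon^2\alpha_k/10$ and lies in $B(x_0,\alpha_k)\subset B(y,2r)$. Let $x$ be a point of it with $x_n\ge\varepsilon h_k$. Since $\|x'\|^2<\varepsilon h_k/2$ and $\|x_0\|-x_n\ge1/2$, we have

$$\|x\|=\sqrt{(\|x_0\|-x_n)^2+\|x'\|^2}\le\|x_0\|-x_n+\|x'\|^2\le\min\{R,1\}.$$

So $\mathcal P(k,R)$ and (4.2) give $u(x)\ge m_k(x)\ge h_k/\rho_k(-x_0)\ge h_k\|\xi\|$.

All hypotheses of Theorem 1 are satisfied. Its conclusion, together with (2.4) and (4.4), yields

$$u(x_0)\ge\frac{h_k\|x_0\|}{16\,\rho_{k+J}(-x_0)}\ge\frac{2^{\,l-k-J-5}h_k}{\rho_l(-x_0)}\ge m_l(x_0).$$

This proves the claim.

*Step 2.* We select indices to which Step 1 applies. Call $k$ *good* if $h_l\le2^{(l-k)/2}h_k$ for all $l\ge k$.

The numbers $h_l$ are positive and bounded. Hence, for each $i$, the supremum of $2^{-(l-i)/2}h_l$ over $l\ge i$ is attained at some index $k$. This $k$ is good, and $h_i\le2^{-(k-i)/2}h_k$. Summing over $i$ gives

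$$\infty=\sum_ih_i\le4\sum_{k\text{ good}}h_k.$$

Consequently, the good indices $k_1<k_2<\cdots$ in some residue class modulo $2(J+6)$ satisfy $\sum_jh_{k_j}=\infty$. Any two consecutive ones, $k<l$, satisfy (4.4), since $(l-k)/2\le l-k-J-6$.

Starting from $\mathcal P(k_1,1-r)$ and applying Step 1 finitely many times, we reach $\mathcal P(k_j,R)$ with $R\ge1$. Then $u(y)\ge m_{k_j}(y)>0$, a contradiction. ∎

## 5 Necessary conditions and characterizations

The next theorem also needs only the standing assumptions on $L$. Its sums run over all sufficiently large $k$.

**Theorem 4** *SMP fails in each of the following cases.*

**(i)** *One of $(\mathbf H_1)$, $(\mathbf H_2)$ fails.*

**(ii)** *$(\mathbf H_1)$ holds and, for some open cone $\Gamma$, the numbers $\overline\omega_k:=\sup\{\omega(\xi):\xi\in\Gamma,\ \|\xi\|=2^{-k}\}$ satisfy $\sum_k\overline\omega_k^{\,2}<\infty$.*

**(iii)** *$(\mathbf H_1)$ holds, and there are a unit vector $e$ and points $\xi_k$ with $\|\xi_k\|=2^{-k}$ such that $\sum_k\big(\omega(\xi_k)+\|2^k\xi_k-e\|\big)<\infty$.*

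**Proof.** **(i)** If $L(\xi)=0$ for some $\xi\ne0$, then $\langle\xi,x\rangle^+$ has zero energy and violates SMP.

Suppose instead that $0\ne\sigma\in\partial L(0)$, so that $L(\eta)\ge\langle\sigma,\eta\rangle^+$. Let $\Omega=B(0,1)$, $z\in\partial\Omega$ and $0<\delta<1$. Choose a smooth $\varphi$ supported in $B(z,\delta)$, radial and nonincreasing about $z$, with $\varphi(z)=1$. Take $u$ from Lemma 2, with $\tau$ so small that also $\tau\|\nabla\varphi\|\le r_0$.

For $s>0$ put $\varphi_s:=\min\{\tau\varphi,s\}$. The coarea formula gives $\int\|\nabla\varphi_s\|\le Cs\delta^{n-1}$. Here and below, $C$ is independent of $s$, $\delta$ and $\tau$. Comparing $u$ with $(u-s)^++\varphi_s$, we obtain

$$\int_{\{u\le s\}}L(\nabla u)\le M\int_\Omega\|\nabla\varphi_s\|\le Cs\delta^{n-1}.$$

Now (2.2), applied to $\min\{u,s\}-\varphi_s\in W_0^{1,1}(\Omega)$, gives $\int_\Omega\min\{u,s\}\le Cs\delta^{n-1}$. Dividing by $s$ and letting $s\to0$ yields $|\{u>0\}|\le C\delta^{n-1}$. For small $\delta$, the minimizer $u\ge0$ thus has an interior zero, although $u(z)=\tau>0$.

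**(ii), (iii)** We treat the two cases together.

*Step 1.* In case (ii), choose a unit vector $e$ and $0<r\le1/4$ with $\overline B(e,r)\subset\Gamma$, and put

$$\Phi(x):=1-\|x\|,\qquad b_k:=4^{n+13}\,\overline\omega_k^{\,2}.$$

In case (iii), put $r:=1/4$ and

$$\Phi(x):=1+\langle x,e\rangle,\qquad b_k:=2^{n+10}\omega(\xi_k)+\|2^k\xi_k-e\|.$$

Let $\Omega:=B(-e,r)$, so that $|\Phi|\le r$ on $\overline\Omega$. The numbers $h_k:=\sum_l2^{-|k-l|}b_l$ are summable, and satisfy $h_k\ge b_k$ and $h_k/2\le h_{k+1}\le2h_k$. Put $s_k:=10\sum_{l\ge k}h_l$, and fix $k_0$ with $s_{k_0}<r/2$.

Let $k\ge k_0$, $h=h_k$ and $x_0\in\overline\Omega$. We claim that there are $R\ge h$ and $\xi$ with $\|\xi\|=2^{-k}$ such that, in the coordinates of Section 3:

- **(a)** $2^{n+10}R\,\omega(\xi)\le h$;
- **(b)** $\Phi(x)\le\Phi(x_0)+x_n+h/2$ for all $x\in\overline\Omega$;
- **(c)** $\Phi(x)\le\Phi(x_0)-h/2$ for all $x\in\overline\Omega$ with $|x_n|<4h$ and $\|x'\|\ge R$.

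In case (ii), take $\xi=-2^{-k}x_0/\|x_0\|\in\Gamma$ and $R=5\sqrt h$. Then (a) follows from $h\ge b_k$. Properties (b) and (c) follow from the inequality $\Phi(x)\le\Phi(x_0)+x_n-\|x'\|^2/4$, valid on $\overline\Omega$.

In case (iii), take $\xi=\xi_k$ and $R=1$. Then (a) and (b) follow from $h\ge b_k$ and $\operatorname{diam}\Omega=1/2$, while (c) is vacuous.

*Step 2.* Put $a_k:=2^{-k-4}$. Choose a smooth $\varphi$ with $0\le\varphi\le1$, supported in $\{\Phi>r/2\}$ and equal to $1$ at $(r-1)e\in\partial\Omega$. Let $u$ be given by Lemma 2, with $\tau\le10h_{k_0+1}a_{k_0+1}$. It suffices to prove that $u(-e)=0$.

Extend $u$ by zero outside $\overline\Omega$, and let $S:=\partial\Omega\cap\operatorname{supp}\varphi$. The extension is a subminimizer on $\mathbb R^n\setminus S$. Indeed, if $\{u>w\}\Subset\mathbb R^n\setminus S$, then $(u-w^+)^+\in W^{1,1}_0(\Omega)$, and therefore

$$\int_{\{u>w\}}L(\nabla u)=\int_{\{u>w^+\}}L(\nabla u)\le\int_{\{u>w^+\}}L(\nabla w^+)\le\int_{\{u>w\}}L(\nabla w).$$

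*Step 3.* Fix $N>k_0+1$. Let $g:\mathbb R\to\mathbb R$ be the continuous piecewise affine function with $g(0)=0$ and

$$g'=\begin{cases}a_N&\text{on }]-\infty,s_N[,\\ a_k&\text{on }]s_{k+1},s_k[,\quad k_0<k<N,\\ a_{k_0}&\text{on }]s_{k_0+1},+\infty[.\end{cases}$$

We claim that

$$c:=\max_{\overline\Omega}\,(u-g\circ\Phi)\le a_N.\tag{5.1}$$

Suppose not. Let the maximum be attained at $x_0$, and put $s:=\Phi(x_0)$. Since $g(s)<\tau\le g(s_{k_0+1})$, there is a largest $k\in\{k_0+1,\dots,N\}$ with $s<s_k$. Write $h=h_k$. Then $s+5h\le s_{k-1}<r/2$, and

$$a_k/2\le g'\le2a_k\quad\text{a.e. on }[s-5h,s+5h].$$

Take $\xi$ and $R$ from Step 1. By (b), the cylinder $C(4R,4h)$ does not meet $S$. Hence

$$v:=u-c-g(s-h/2)$$

is a subminimizer on this cylinder.

We check the remaining hypotheses of Theorem 2. Outside $\overline\Omega$ we have $v\le0$, because $g(s-h/2)\ge g(-1)=-a_N>-c$. In $\overline\Omega$ we have $v\le g\circ\Phi-g(s-h/2)$. So (b) gives $v\le10a_kh\le h\|\xi\|$ throughout the cylinder. By (b) and (c), $v\le0$ at its points with $x_n\le-h$ or $\|x'\|\ge R$.

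Theorem 2, with $\sigma$ realizing the minimum in (1.2), and (a) now give

$$v(x_0)\le2^{n+3}R\,\omega(\xi)\|\xi\|\le2^{-7}h\|\xi\|.$$

However, $v(x_0)=g(s)-g(s-h/2)\ge a_kh/4=2^{-6}h\|\xi\|$. This contradiction proves (5.1).

Since $\Phi(-e)=0$, we obtain $0\le u(-e)\le a_N$ for all large $N$. Thus $u(-e)=0$. ∎

We now combine Theorems 3 and 4.

**Corollary 1** *Suppose that $\liminf_{t\to0^+}\|K_t\|\,\|K_t^0\|<\infty$. Then SMP holds if and only if $(\mathbf H_1)$ and $(\mathbf H_2)$ hold.*

**Proof.** Necessity is Theorem 4(i). For sufficiency, Lemma 3 provides a sequence, lacunary on $\Gamma=\mathbb R^n\setminus\{0\}$, along which $\omega_\Gamma$ is bounded away from zero. Theorem 3 applies. ∎

For $L=f\circ\rho_F$, with $f$ and $F$ as in [6], the eccentricity of $K_t$ equals $\|F\|\,\|F^0\|$ for all $t$. So Corollary 1 contains [6, Theorem 3(ii)] and its converse. It also covers finite sums of such Lagrangians with different gauges, and every $L$ with $f(\|\xi\|)\le L(\xi)\le f(C\|\xi\|)$, with no doubling condition on $f$.

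**Corollary 2** *Let $L$ be semialgebraic near the origin. Then SMP holds if and only if $(\mathbf H_1)$ and $(\mathbf H_2)$ hold and $\liminf_{\xi\to0}\omega(\xi)>0$.*

**Proof.** Sufficiency follows from Lemma 3(ii) and Theorem 3. For necessity, by Theorem 4(i) we may assume that $(\mathbf H_1)$ holds and that the lower limit is zero.

By the Tarski–Seidenberg theorem, for small $s_0$ the set

$$\Sigma:=\{(s,v,\omega(sv)):\ 0<s<s_0,\ \|v\|=1\}$$

is semialgebraic. Its closure contains a point $(0,e,0)$. The curve selection lemma [2, Proposition 8.1.13] gives a real analytic arc starting at this point and otherwise lying in $\Sigma$. Along the arc, $\omega(sv)+\|v-e\|\le Cs^\gamma$ for some $\gamma>0$, and $s$ takes all small positive values. Theorem 4(iii) applies. ∎

For example, $L(\xi)=\xi_1^2+\xi_2^4$ on $\mathbb R^2$ satisfies $(\mathbf H_1)$ and $(\mathbf H_2)$ but not SMP, because $\omega(s^2,s)\to0$.

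We say that $L$ has *$(p,q)$-growth* if $(\mathbf H_1)$ holds and, for some $1<p\le q<\infty$,

$$pL(\xi)\le\langle\sigma,\xi\rangle\le qL(\xi)\quad\text{for all small }\xi\text{ and all }\sigma\in\partial L(\xi).\tag{5.2}$$

**Corollary 3** *Let $L$ have $(p,q)$-growth. Suppose that $\omega(\xi)\ge\alpha(\|\xi\|)$ for small $\xi\neq0$, where $\alpha$ is positive and nondecreasing. Then SMP holds if*

$$\int_0\frac{\alpha(s)^2}s\,ds=+\infty.\tag{5.3}$$

*If also $\omega(\xi)\le C\alpha(\|\xi\|)$ for all small $\xi$ in some open cone, then SMP holds if and only if (5.3) does.*

**Proof.** Integrating (5.2) along rays gives $\lambda^{-1/q}\rho_t\le\rho_{\lambda t}\le\lambda^{-1/p}\rho_t$ for $0<\lambda<1$ and small $t$. Hence $t_k=\lambda^kt_0$ is lacunary on $\Gamma=\mathbb R^n\setminus\{0\}$ when $\lambda$ and $t_0$ are small. Since $K_{t_k}\supset\lambda^kK_{t_0}$, we have $\omega_\Gamma(t_k)\ge\alpha(c\lambda^k)$ for some $c>0$. Thus (5.3) implies (4.1).

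If (5.3) fails, then $\sum_k\alpha(2^{-k})^2<\infty$, and the second assertion follows from Theorem 4(ii). ∎

## 6 Sharpness of the square-Dini condition

We now construct Lagrangians for which $\omega$ decays at a prescribed rate on a whole cone, and nowhere faster.

**Example 1** *Let $\beta:\mathbb R\to\,]0,\infty[$ be of class $C^{1,1}$, with*

$$0\le\beta'\le\tfrac12,\qquad|\beta''|\le\tfrac12\ \text{ a.e.},\qquad\beta(+\infty)=+\infty.\tag{6.1}$$

*For $|\tau|\le1$ put $\Lambda(\tau,s):=s^2e^{\tau\beta(-\log s)}$ if $s>0$, and $\Lambda(\tau,s):=0$ if $s\le0$. Define*

$$L(\xi):=\max_{\|v\|=1}\Lambda\big(v_n,\langle v,\xi\rangle\big).$$

*Then $L$ is finite and convex, and has $(p,q)$-growth with $p=3/2$, $q=5/2$. Writing $b:=\beta(-\log\|\xi\|)$, we have*

$$\omega(\xi)\ge\frac1{1+b}\ \text{ for }\xi\ne0,\qquad\omega(\xi)\le\frac3b\ \text{ for small }\xi\text{ with }\xi_n<-\tfrac78\|\xi\|.\tag{6.2}$$

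*Consequently, $L$ satisfies SMP if and only if $\int^{\infty}\beta(\ell)^{-2}\,d\ell=\infty$.*

**Proof.** Put $\ell=-\log s$ and $\kappa:=2-\tau\beta'(\ell)\in[3/2,5/2]$. For $s>0$,

$$s\Lambda_s=\kappa\Lambda,\qquad s^2\Lambda_{ss}=(\kappa^2-\kappa+\tau\beta'')\Lambda\ge\Lambda/4\ \text{ a.e.}$$

Also $\Lambda=O(s^{3/2})$ as $s\to0^+$, uniformly in $\tau$. So $\Lambda$ is continuous, and it is $C^1$, convex and nondecreasing in $s$. It follows that $L$ is finite, convex and satisfies $(\mathbf H_1)$.

By the formula for the subdifferential of a maximum [8, Section D.4.4], $\partial L(\xi)$ is the convex hull of the vectors $\Lambda_s\,v$, with $v$ ranging over the maximizers. For each such vector, $\langle\Lambda_sv,\xi\rangle=\kappa L(\xi)$. This gives (5.2).

Let $v$ be a maximizer for $\xi\ne0$. Then $s=\langle v,\xi\rangle=\|\xi\|\cos\phi$ with $0\le\phi<\pi/2$. By the Lagrange multiplier rule, $\beta(\ell)e_n+\kappa\xi/s$ is parallel to $v$. Taking components orthogonal to $v$ gives

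$$\kappa\tan\phi=\beta(\ell)\sqrt{1-v_n^2}.\tag{6.3}$$

By (6.1),

$$b\le\beta(\ell)\le b+\tfrac12\log(1/\cos\phi)\le b+\tfrac12\tan\phi.$$

So (6.3) implies $\tan\phi\le b$, and hence $\cos\phi\ge1/(1+b)$. This angle bound is preserved by convex combinations, which proves the first inequality in (6.2).

Now let $\xi_n<-\frac78\|\xi\|$. Then $\|e_n+\xi/\|\xi\|\,\|<1/2$, so $v_n<1/2$. There is a unit vector $v^*$ with $v^*_n=-1/4$ and $\langle v^*,\xi\rangle\ge\|\xi\|/8$. Therefore

$$L(\xi)\ge\tfrac1{64}\|\xi\|^2e^{-(b+2)/4}.$$

If $v_n\le-1/2$, we would have $L(\xi)\le\|\xi\|^2e^{-b/2}$, which is impossible for large $b$. Thus $|v_n|<1/2$ for small $\xi$, and (6.3) gives $\tan\phi\ge b/3$. This proves the second inequality in (6.2).

The last assertion follows from Corollary 3. ∎

In particular, if $\beta(\ell)=\ell^\gamma$ for large $\ell$, with $0<\gamma<1$, then SMP holds exactly when $\gamma\le1/2$.

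In Example 1 we have $L(se_n)\ge s^2e^{\beta(-\log s)}$ and $L(-se_n)\le s^2$ for $s>0$. Hence no inequality $L(\xi)\le L(-C\xi)$ holds near the origin. Every even Lagrangian and every $f\circ\rho_F$ satisfies such an inequality.

**Theorem 5** *Let $n\ge2$, and let $\alpha:\,]0,1]\to\,]0,1]$ be nondecreasing. The following are equivalent:*

**(i)** *SMP holds for every $L$ with $(p,q)$-growth such that $\omega(\xi)\ge\alpha(\|\xi\|)$ for all small $\xi\ne0$;*

**(ii)** $\displaystyle\int_0^1\frac{\alpha(s)^2}s\,ds=+\infty$.

**Proof.** Corollary 3 shows that (ii) implies (i).

Suppose that the integral is finite. The function $B(\ell):=1/\big(2\alpha(e^{-\ell^+})\big)$ is nondecreasing on $\mathbb R$ and $\int_0^\infty B^{-2}<\infty$. In particular, $B(+\infty)=+\infty$. Put

$$\beta_0(\ell):=\inf_{m\ge0}\{B(\ell-m)+m/2\},\qquad\beta(\ell):=\int_{\ell-1}^\ell\beta_0.$$

The function $\beta_0$ is positive, nondecreasing and $\frac12$-Lipschitz. It satisfies $\beta_0\le B$, and $\beta_0(\ell)\ge\min\{B(\ell/2),\ell/4\}$ for $\ell>0$. Hence $\beta$ satisfies (6.1), $\beta\le B$, and $\int^\infty\beta^{-2}<\infty$.

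The corresponding Lagrangian of Example 1 has $(p,q)$-growth and violates SMP. By (6.2), it satisfies $\omega(\xi)\ge1/(2b)\ge\alpha(\|\xi\|)$ for all small $\xi\ne0$. So (i) fails. ∎
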